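\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Depth in Message Passing:\\ A Second-Moment Proof of the Kesten--Stigum Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much probability does it take to decide whether another layer of message
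passing is useful? For the pairwise classifier on the sparse contextual
stochastic block model, Baranwal proved a dichotomy in the Kesten--Stigum
ratio $\kappa$. If $\kappa<1$, the error at depth $\ell$ is within
$O(\kappa^{\ell/3})$ of its limit. If $\kappa>1$, it is at most
$16/(\kappa-1)$ plus terms that vanish geometrically. We derive both
statements, with their original constants and hypotheses, from the mean and
variance of a compound Poisson sum. The proof uses no martingales, no
covariances between generations, no truncation of the tree and no exponential
concentration. It also gives stronger bounds: the conjectured rate
$O(\kappa^{\ell/2})$ below the threshold, and error at most
$1/\kappa+O(\ell\kappa^{-\ell})$ above it. An appendix proves the companion
lower bound on decision flips at every depth, without the Berry--Esseen
theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

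A message-passing classifier with $\ell$ layers labels a vertex using the
features within distance $\ell$ of it. In the sparse contextual stochastic
block model \cite{deshpande}, this neighbourhood is asymptotically a Poisson
Galton--Watson tree with mean offspring $\Delta$, and adjacent labels have
correlation $\gamma$. The rule of Baranwal, Fountoulakis and Jagannath
\cite{bfj} adds one message for each vertex, damped by roughly $\gamma^k$ at
distance $k$, and returns the sign $h_\ell$ of the total.

Baranwal \cite{baranwal} showed that the error $\err(\ell)$ of this rule
behaves differently on the two sides of the Kesten--Stigum threshold
\[
\kappa:=\gamma^2\Delta=1 .
\]
The proofs there begin by conditioning on the tree and all its labels. This
makes the messages independent, but their conditional means and variances are
then random and must be controlled through branching-process martingales. We
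ask whether that step is necessary:
\begin{quote}
\emph{Do the unconditional mean and variance of a single layer already imply
the dichotomy?}
\end{quote}
They do. The contribution of one layer is a compound Poisson sum over the
children of the root, so its first two moments satisfy a one-line recursion
(Lemma~\ref{lem:moments}). Each half of the dichotomy is a short consequence.

\subsection{Contributions}

We reprove Theorems 3.1--3.3 of \cite{baranwal} and keep their numbering.

\paragraph{Below the threshold, integrate over the root first
(Theorem~\ref{thm:below}).}
Layer $k$ has $L^2$ norm $O(\kappa^{k/2})$, and the triangle inequality sums
these norms. Two depths disagree only if the root's own evidence lands in an
interval whose length is the absolute contribution of the layers between
them. That evidence is independent of the interval, so
\[
|\err(\ell)-\err(\ell')|\le\Prob(h_\ell\ne h_{\ell'})=O(\kappa^{\ell/2})
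\qquad(\ell'>\ell).
\]
This replaces the conditional variance decomposition, the double sum of
martingale covariances and the optimized cutoff of \cite{baranwal}. It also
improves the exponent from $\ell/3$ to $\ell/2$, as conjectured there.

\paragraph{Above the threshold, apply Cauchy--Schwarz twice
(Theorem~\ref{thm:above}).}
One application bounds the variance of the sum of the layers, and a second
turns it into the error bound
\[
\err(\ell)\le 1/\kappa+O(\ell\kappa^{-\ell}).
\]
This replaces two good events, Doob's maximal inequality, a union bound on
generation sizes and a conditional Hoeffding inequality. The four-term
estimate of \cite{baranwal} follows for every choice of its parameters.

\paragraph{Decision flips without normal approximation
(Theorem~\ref{thm:flip}).}
Given the earlier generations, the characteristic function of a new layer has
an explicit modulus in which the labels do not appear. We use it in place of
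the Berry--Esseen theorem and obtain
$\Prob(h_\ell\ne h_{\ell+1})\ge c\kappa^{\ell/2}$ from depth zero onward.

\subsection{Related work}

\paragraph{The original proof.}
The only earlier proof of the dichotomy that we know is that of
\cite{baranwal}, and we retain several of its ideas. These are the message
estimates in Lemma~\ref{lem:messages}, the use of the root's density for
anti-concentration, a change of measure for the root's lower tail, and the
Paley--Zygmund step in the appendix. All are proved again here. That paper also
treats a universal error floor, the gain from the first layer and
non-monotonicity in depth, which we do not revisit.

\paragraph{Second moments on broadcast trees.}
Analysing a majority vote by its mean and variance goes back to Kesten and
Stigum \cite{ks}; Evans, Kenyon, Peres and Schulman \cite{ekps} use weighted
votes on general trees. Lemma~\ref{lem:moments} is the Poisson form of this
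classical computation. The closest presentation is that of Mossel, Neeman and
Sly \cite[Section~3.2]{mns}, who run the recursion for noisy leaves of a
regular tree and apply Chebyshev's inequality. On the Poisson tree, the
limiting signal-to-noise ratio $\kappa-1$ of a single generation is recorded,
for example, in \cite[Section~3.2]{ghandali}. What we add is the observation
that this computation suffices for the full multi-layer statistic in both
regimes.

\paragraph{Standard inequalities.}
The bound $\log x\ge2-2/\sqrt x$, which we apply at the root, is the usual
device for comparing Kullback--Leibler divergence with Hellinger distance.
Bounding absolute moments through characteristic functions is also standard.
For general $L^1$ estimates on infinitely divisible laws, see Marcus and
Rosi\'nski \cite{mr}; we do not need their theorem.

\section{Model and preliminaries}\label{sec:model}

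The setting is that of \cite[Section~2]{baranwal}.

\subsection{The limit tree}

Fix $\Delta>1$ and $\gamma\in(0,1)$. Starting from a root $o$, give each vertex
an independent $\Poi(\Delta)$ number of children. Let $N_k$ be the $k$-th
generation and $S_k=|N_k|$. The label $y_o$ is a uniform sign. The label of any
other vertex is its parent's label times an independent copy of a sign $\eta$
with $\E\eta=\gamma$. Given the tree and the labels, the features $X_v\in\R^d$
are independent with laws $\Prob_{y_v}$, where $\Prob_+$ and $\Prob_-$ are
fixed. This is the local limit of the block model with edge probabilities
$a/n$ and $b/n$ when $\Delta=(a+b)/2$ and $\gamma=(a-b)/(a+b)$.

\subsection{The classifier}

Let $\rho_\pm$ be densities of $\Prob_\pm$ with respect to a measure $\mu$, and
put
\[
\psi=\frac{\rho_+}{\rho_-},\qquad
t=\frac{\rho_+-\rho_-}{\rho_++\rho_-},\qquad
f_k(z)=2\artanh(\gamma^kz),
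\]
so that $f_0(t)=\log\psi$. The statistic, decision and error at depth $\ell$
are
\begin{equation}\label{eq:classifier}
T_\ell=\sum_{k=0}^{\ell}\sum_{v\in N_k}f_k\big(t(X_v)\big),\qquad
h_\ell=\sgn(T_\ell),\qquad
\err(\ell)=\Prob(y_oT_\ell\le0).
\end{equation}
We take $\sgn(0)=0$, so $\err(\ell)=\Prob(h_\ell\ne y_o)$.

\subsection{Assumptions}

\begin{assumption}[symmetry]\label{ass:sym}
The laws $\Prob_\pm$ have the same null sets, and $\rho_-=\rho_+\circ\tau$
almost everywhere for some involution $\tau$ that preserves $\mu$.
\end{assumption}

\begin{assumption}[nonzero signal]\label{ass:signal}
The number $\vartheta=\int t^2\dd\Prob_+$ is positive.
\end{assumption}

\begin{assumption}[bounded density; for Theorem~\ref{thm:below} alone]
\label{ass:density}
For $X\sim\Prob_+$, the law of $\log\psi(X)$ has a Lebesgue density that is at
most $B<\infty$.
\end{assumption}

\begin{example}[Gaussian features]\label{ex:gauss}
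Let $\Prob_\pm=\mathcal N(\pm\boldsymbol\mu,\sigma^2I_d)$ and
$\zeta=\|\boldsymbol\mu\|/\sigma>0$. Then
$\log\psi(X)\sim\mathcal N(2\zeta^2,4\zeta^2)$ under $\Prob_+$. All three
assumptions hold, with $\tau(x)=-x$. On any interval $[-K,K]$, this density is
at least its positive value at $-K$.
\end{example}

\section{Main results}\label{sec:results}

From now on we impose Assumptions~\ref{ass:sym} and~\ref{ass:signal} and write
$c_\gamma=2/(1-\gamma^2)$. Note that $c_\gamma\ge2$ and $\vartheta\le1$.

\subsection{Below the threshold: saturation at rate
\texorpdfstring{$\sqrt\kappa$}{sqrt(kappa)}}

For $\kappa<1$ define
\[
C_1=\frac{3c_\gamma^2\vartheta}{(1-\kappa)^3},\qquad
A=\frac{2c_\gamma\sqrt\vartheta}{(1-\kappa)^{3/2}}=\sqrt{\tfrac43C_1}.
\]

\begin{theorem}[saturation]\label{thm:below}
Suppose that $\kappa<1$ and that Assumption~\ref{ass:density} holds. There is a
statistic $T_\infty$ with $\|T_\infty-T_\ell\|_2\to0$. Define $h_\infty$ and
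$\err(\infty)$ from it as in \eqref{eq:classifier}. For
$0\le\ell<\ell'\le\infty$,
\begin{equation}\label{eq:below}
|\err(\ell)-\err(\ell')|\le\Prob(h_\ell\ne h_{\ell'})
\le AB\,\kappa^{(\ell+1)/2}.
\end{equation}
Consequently $\err(\ell)\to\err(\infty)$, and
\begin{equation}\label{eq:below-old}
|\err(\ell)-\err(\ell')|\le3B^{2/3}C_1^{1/3}\kappa^{(\ell+1)/3}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:below-old} and the two convergence statements make up
\cite[Theorem~3.1]{baranwal}. The next result shows that the exponent in
\eqref{eq:below} is optimal for decisions, for instance in
Example~\ref{ex:gauss}.

\begin{theorem}[decision flips]\label{thm:flip}
Suppose that $\kappa<1$ and that, under $\Prob_+$, the density of
$\log\psi(X)$ is at least $\beta>0$ on $[-K_0,K_0]$, where
$K_0=1+8\sqrt{C_1\kappa\Delta/(\Delta-1)}$. For every $\ell\ge0$,
\[
\Prob(h_\ell\ne h_{\ell+1})\ge
\frac{\beta(\Delta-1)}{10\Delta}
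\Big(1-e^{-\vartheta/(2c_\gamma^2)}\Big)\kappa^{(\ell+1)/2}.
\]
\end{theorem}

This contains \cite[Theorem~3.2]{baranwal}, which has the same window $K_0$ and
applies beyond an initial depth. The dichotomy does not depend on it, and we
prove it in Appendix~\ref{app:flip}.

\subsection{Above the threshold: amplification down to
\texorpdfstring{$1/\kappa$}{1/kappa}}

\begin{theorem}[amplification]\label{thm:above}
Suppose that $\kappa>1$. For every $\ell\ge1$,
\begin{equation}\label{eq:above}
\err(\ell)\le\frac1\kappa+\frac{c_\gamma^2\,\ell}{2\vartheta\,\kappa^{\ell}}.
\end{equation}
Consequently, with $c_0=\vartheta^2/(8c_\gamma^2)$ and any $s\in(0,1)$,
\begin{equation}\label{eq:above-old}
\err(\ell)\le\frac{16}{\kappa-1}+2\kappa^{-s\ell}
+\exp\Big(-c_0(\kappa-1)\frac{\kappa^{(1-s)\ell-1}}{\ell^2}\Big)
+\exp\Big(-\frac\vartheta2\kappa^\ell\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:above-old} is \cite[Theorem~3.3]{baranwal}. Its right side
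can be less than $1$ only if $\kappa>17$. At large depth, the right side of
\eqref{eq:above} is less than $1$ for every $\kappa>1$, and less than $1/2$ for
every $\kappa>2$.

\section{Proofs}\label{sec:proofs}

Let $\xi$ have the law of $t(X)$ under $\Prob_+$. The involution $\tau$
exchanges $\Prob_+$ with $\Prob_-$ and negates $t$, so $t(X)$ has the law of
$-\xi$ under $\Prob_-$. The variables $\xi_v=y_vt(X_v)$ are therefore
independent copies of $\xi$, whatever the tree and the labels. Put
$\sigma_v=y_oy_v$, the product of the edge signs between $o$ and $v$. Since
$f_k$ is odd,
\begin{equation}\label{eq:split}
y_oT_\ell=L+U_\ell,\qquad
L=f_0(\xi_o),\qquad
U_\ell=\sum_{k=1}^\ell Y_k,\qquad
Y_k=\sum_{v\in N_k}\sigma_vf_k(\xi_v).
\end{equation}
The root term $L$ has the law of $\log\psi(X)$ under $\Prob_+$, and it is
independent of the whole sequence $(Y_k)_{k\ge1}$.

\subsection{Preliminary lemmas}

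\begin{lemma}[one message]\label{lem:messages}
Let $k\ge1$, $m_k=\E f_k(\xi)$ and $q_k=\E f_k(\xi)^2$. Then
\begin{equation}\label{eq:linear}
2\gamma^k\le f_k(z)/z\le c_\gamma\gamma^k\qquad(0<|z|\le1).
\end{equation}
Moreover, $m_k\ge2\vartheta\gamma^k$ and
$m_k^2\le q_k\le c_\gamma^2\vartheta\gamma^{2k}$.
\end{lemma}

\begin{proof}
On $[-\gamma,\gamma]$ the derivative of $2\artanh$ lies between $2$ and
$c_\gamma$. This gives \eqref{eq:linear} and, as $\E\xi^2=\vartheta$, the upper
bound on $q_k$. Jensen's inequality gives $m_k^2\le q_k$. Finally, since $f_k$
is odd,
\[
m_k=\frac12\int f_k(t)(\rho_+-\rho_-)\dd\mu
=\frac12\int t f_k(t)(\rho_++\rho_-)\dd\mu
=\E[\xi f_k(\xi)]\ge2\vartheta\gamma^k.\qedhere
\]
\end{proof}

\begin{lemma}[one generation]\label{lem:moments}
Let $f$ be bounded and measurable, with $m=\E f(\xi)$ and $q=\E f(\xi)^2$. For
$k\ge0$, the sum $Z_k=\sum_{v\in N_k}\sigma_vf(\xi_v)$ satisfies
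\[
\E Z_k=(\gamma\Delta)^km,\qquad
\E Z_k^2=\Delta^k\Big(q+m^2\sum_{j=1}^k\kappa^j\Big).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is clear. For $k\ge1$, group the vertices by their ancestor in
$N_1$. This writes $Z_k$ as a sum of $\Poi(\Delta)$ independent copies of
$\eta Z_{k-1}$, with $\eta$ independent of $Z_{k-1}$. The mean and variance of
this compound Poisson sum are
\[
\E Z_k=\gamma\Delta\,\E Z_{k-1},\qquad \Var Z_k=\Delta\,\E Z_{k-1}^2 .
\]
The first identity gives the mean, and hence $(\E Z_k)^2=\Delta^k\kappa^km^2$.
The second then gives $\E Z_k^2=\Delta\,\E Z_{k-1}^2+\Delta^k\kappa^km^2$, and
induction finishes the proof.
\end{proof}

Taking $f=f_k$ in Lemma~\ref{lem:moments} gives the first two moments of $Y_k$.

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{proof}
The two lemmas give
$\E Y_k^2\le\Delta^kq_k/(1-\kappa)\le c_\gamma^2\vartheta\kappa^k/(1-\kappa)$.
Since $1-\sqrt\kappa\ge(1-\kappa)/2$,
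\begin{equation}\label{eq:tail}
\sum_{k>\ell}\|Y_k\|_2
\le\frac{c_\gamma\sqrt\vartheta}{\sqrt{1-\kappa}}\cdot
\frac{\kappa^{(\ell+1)/2}}{1-\sqrt\kappa}
\le A\kappa^{(\ell+1)/2}.
\end{equation}
Thus $U_\ell$ has an $L^2$ limit $U_\infty$, and $T_\infty=y_o(L+U_\infty)$
satisfies $\|T_\infty-T_\ell\|_2\to0$.

Let $\ell<\ell'\le\infty$. If $h_\ell\ne h_{\ell'}$, then $L$ lies in the closed
interval with endpoints $-U_\ell$ and $-U_{\ell'}$. Now $L$ is independent of
this pair of endpoints and has density at most $B$. Therefore
\[
|\err(\ell)-\err(\ell')|\le\Prob(h_\ell\ne h_{\ell'})
\le B\,\E|U_{\ell'}-U_\ell|\le AB\kappa^{(\ell+1)/2},
\]
which is \eqref{eq:below}. A number in $[0,1]$ is at most its $2/3$ power, and
$A^{2/3}=(4C_1/3)^{1/3}\le3C_1^{1/3}$. This gives \eqref{eq:below-old}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\begin{proof}
In proving \eqref{eq:above} we may assume $\vartheta\kappa^\ell\ge1$, since
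otherwise its right side exceeds $1$.

\emph{Step 1: the layers.}
Put $\lambda_k=\E Y_k$ and $\Lambda=\E U_\ell=\lambda_1+\dots+\lambda_\ell$. The
two lemmas give $\lambda_k\ge2\vartheta\kappa^k$, so
$\Lambda\ge2\vartheta\kappa^\ell\ge2$. Since
$\lambda_k^2=\Delta^k\kappa^km_k^2$, they also give
\[
\Var Y_k=\Delta^kq_k+\Delta^km_k^2\sum_{j=1}^{k-1}\kappa^j
\le\frac{c_\gamma^2}{2}\lambda_k+\frac{\lambda_k^2}{\kappa-1}.
\]
Apply the Cauchy--Schwarz inequality
$(\sum_k a_k)^2\le\Lambda\sum_k a_k^2/\lambda_k$ to $a_k=Y_k-\lambda_k$ and take
expectations:
\[
\Var U_\ell\le\Lambda\sum_{k=1}^\ell\frac{\Var Y_k}{\lambda_k}
\le\frac{c_\gamma^2\ell}{2}\Lambda+\frac{\Lambda^2}{\kappa-1}.
\]

\emph{Step 2: the root.}
We have not assumed that $L$ has a finite variance, so we use the lower bound
$L\ge L':=2-2e^{-L/2}$. From $\E e^{-L}=\int\rho_-\dd\mu=1$ we get $\E L'\ge0$
and $\Var L'\le4$. Hence $V=L'+U_\ell$ satisfies $V\le y_oT_\ell$ and
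$\E V\ge\Lambda$. By independence,
\[
r:=\frac{\Var V}{(\E V)^2}
\le\frac1{\kappa-1}+\frac{c_\gamma^2\ell}{2\Lambda}+\frac4{\Lambda^2}
\le\frac1{\kappa-1}+\frac{c_\gamma^2\ell}{\Lambda},
\]
where the last step uses $\Lambda\ge2$ and $c_\gamma\ge2$. By Cauchy--Schwarz,
\[
(\E V)^2\le\big(\E[V\mathbf 1_{\{V>0\}}]\big)^2\le\E[V^2]\,\Prob(V>0),
\]
and so $\err(\ell)\le\Prob(V\le0)\le r/(1+r)$; this is Cantelli's inequality.
On $[0,\infty)$ the function $r/(1+r)$ is increasing and $1$-Lipschitz, and it
equals $1/\kappa$ at $r=1/(\kappa-1)$. Thus
$\err(\ell)\le1/\kappa+c_\gamma^2\ell/\Lambda$, which proves \eqref{eq:above}.

\emph{Step 3: the original form.}
Now let $\ell\ge1$ be arbitrary, and put
\[
p=\max\{\err(\ell)-1/\kappa,\,0\}\in[0,1],\qquad
x=c_0(\kappa-1)\kappa^{(1-s)\ell-1}/\ell^2 .
\]
By \eqref{eq:above}, $px\le\vartheta\kappa^{-s\ell}/(16\ell)$. Also
$p(1-x)\le pe^{-x}\le e^{-x}$. Adding these gives
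\[
\err(\ell)\le\frac1\kappa+\frac{\kappa^{-s\ell}}{16}+e^{-x},
\]
which implies \eqref{eq:above-old} term by term.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph{Where the exponent $1/3$ came from.}
In \cite{baranwal}, a change of decision is covered by the two events
$|T_{\ell'}|\le u$ and $|T_{\ell'}-T_\ell|>u$. Their probabilities are bounded
separately by $O(u)$ and $O(\kappa^\ell/u^2)$, and the best cutoff $u$ gives
$\kappa^{\ell/3}$. That paper proposes exponential tail bounds on the signed
generation sizes as a route to $\kappa^{\ell/2}$. Integrating over the root
first lets the window be the random increment itself, and then a first moment
is enough.

\paragraph{What the argument does not settle.}
Under the density hypotheses of Theorems~\ref{thm:below} and~\ref{thm:flip},
the flip probability has order exactly $\kappa^{\ell/2}$. Helpful and harmful
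flips may cancel, so this gives no lower bound on $|\err(\ell)-\err(\infty)|$.
Above the threshold we bound $\limsup_\ell\err(\ell)$ by $1/\kappa$, but we do
not prove that the limit exists. Both questions were raised in
\cite{baranwal}.

\begin{thebibliography}{9}

\bibitem{baranwal}
A.~Baranwal.
The value of depth in message passing on sparse graphs: a Kesten--Stigum
dichotomy. arXiv:2607.16676, 2026.

\bibitem{bfj}
A.~Baranwal, K.~Fountoulakis and A.~Jagannath.
Optimality of message-passing architectures for sparse graphs.
\emph{Advances in Neural Information Processing Systems}, 2023.
Updated version: arXiv:2305.10391.

\bibitem{deshpande}
Y.~Deshpande, S.~Sen, A.~Montanari and E.~Mossel.
Contextual stochastic block models.
\emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{ekps}
W.~Evans, C.~Kenyon, Y.~Peres and L.~J. Schulman.
Broadcasting on trees and the Ising model.
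\emph{Annals of Applied Probability}, 10(2):410--433, 2000.

\bibitem{ghandali}
S.~Ghandali.
Slow beats fast at the Kesten--Stigum threshold: minimax, Fisher-information
and belief-propagation characterizations of the information-computation gap in
sparse stochastic block models. arXiv:2610.08872, 2026.

\bibitem{ks}
H.~Kesten and B.~P. Stigum.
Additional limit theorems for indecomposable multidimensional Galton--Watson
processes. \emph{Annals of Mathematical Statistics}, 37(6):1463--1481, 1966.

\bibitem{mr}
M.~B. Marcus and J.~Rosi\'nski.
$L^1$-norm of infinitely divisible random vectors and certain stochastic
integrals. \emph{Electronic Communications in Probability}, 6:15--29, 2001.

\bibitem{mns}
E.~Mossel, J.~Neeman and A.~Sly.
Belief propagation, robust reconstruction and optimal recovery of block models.
\emph{Annals of Applied Probability}, 26(4):2211--2256, 2016.

\end{thebibliography}

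\appendix

\section{The lower bound on decision flips}\label{app:flip}

\begin{proof}[Proof of Theorem~\ref{thm:flip}]
Put $k=\ell+1$, $w=\kappa^{k/2}\le1$ and $u=1/(c_\gamma w)$. Let $\mathcal F$ be
generated by the tree, labels and features up to generation $\ell$, and let
\[
G=\{S_\ell\ge\Delta^\ell/2\}\cap\{|U_\ell|\le K_0-1\}\in\mathcal F .
\]

\emph{Step 1: the probability of $G$.}
The proof of Lemma~\ref{lem:moments} applies with $\eta\equiv1$ and $f\equiv1$.
It gives $\E S_\ell=\Delta^\ell$ and
$\E S_\ell^2=\Delta^\ell\sum_{j=0}^\ell\Delta^j\le\Delta^{2\ell+1}/(\Delta-1)$.
By \eqref{eq:tail}, $\E U_\ell^2\le A^2\kappa=\frac43C_1\kappa$. The
Paley--Zygmund inequality states that
$\Prob(S\ge\frac12\E S)\ge(\E S)^2/(4\E S^2)$ for $S\ge0$. Together with
Markov's inequality for $U_\ell^2$, it yields
\[
\Prob(G)\ge\frac{\Delta-1}{4\Delta}-\frac{\Delta-1}{48\Delta}
\ge\frac{\Delta-1}{5\Delta}.
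\]

\emph{Step 2: the new layer.}
Given $\mathcal F$, each $v\in N_\ell$ independently contributes to $Y_k$ a sum
of $\Poi(\Delta)$ independent copies of $\sigma_v\eta f_k(\xi)$. We use the
compound Poisson characteristic function. The signs drop out of its modulus
because cosine is even:
\[
\big|\E[e^{iuY_k}\mid\mathcal F]\big|
=\exp\Big(-\Delta S_\ell\,\E\big[1-\cos(uf_k(\xi))\big]\Big).
\]
By \eqref{eq:linear}, $|uf_k(\xi)|\le\Delta^{-k/2}\le1$ and
$q_k\ge4\vartheta\gamma^{2k}$. Since $1-\cos z\ge z^2/4$ for $|z|\le1$, the
expectation in the exponent is at least
$u^2q_k/4\ge\vartheta\Delta^{-k}/c_\gamma^2$. Hence, on $G$,
\[
\E\big[\,|1-e^{iuY_k}|\;\big|\;\mathcal F\big]
\ge1-\big|\E[e^{iuY_k}\mid\mathcal F]\big|
\ge1-e^{-\vartheta/(2c_\gamma^2)}.
\]

\emph{Step 3: the root.}
The decision flips whenever $L$ lies strictly between $-U_\ell$ and
$-U_\ell-Y_k$. On $G$, this interval meets $[-K_0,K_0]$ in length at least
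\[
\min\{|Y_k|,1\}\ge\frac w2\min\{u|Y_k|,2\}\ge\frac w2\,|1-e^{iuY_k}|.
\]
Since $L$ is independent of $(S_\ell,U_\ell,Y_k)$, integrating over $L$ first
and then using Steps 1 and 2 gives
\[
\Prob(h_\ell\ne h_{\ell+1})
\ge\frac{\beta w}{2}\,\E\big[\mathbf 1_G\,|1-e^{iuY_k}|\big]
\ge\frac{\beta(\Delta-1)}{10\Delta}
\Big(1-e^{-\vartheta/(2c_\gamma^2)}\Big)\kappa^{(\ell+1)/2}.\qedhere
\]
\end{proof}

\end{document}
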